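# Bell Nonlocality and Source-Channel Separation over Two-Way Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when separate source-channel coding is optimal for the lossy exchange of correlated sources over a two-way channel with a known capacity region. We place a zero-capacity two-way channel, that is, a non-signalling box, in parallel with two independent one-way channels of positive capacity. This leaves the capacity region unchanged. We prove that separation remains optimal for all finite sources and distortion measures if and only if the box is Bell-local. With $m$ copies of a nonlocal box per channel use, separation loses a factor $\Theta(m)$ in rate in the worst case.

The underlying result is that every nonlocal box, however weak, gives an unbounded saving in interactive communication. Some partial Boolean function can be computed with $M$ boxes and $O(M/\log M)$ bits, but needs $\Omega(M)$ bits with shared randomness alone.

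When only one of the one-way channels is present, we obtain a different, single-letter, necessary and sufficient condition for separation. For isotropic CHSH boxes it is exactly Tsirelson's bound.

## I. Introduction

For many discrete memoryless two-way channels (DM-TWCs), Shannon's inner and outer capacity bounds [1] coincide, and the channel carries independent messages as a pair of bit pipes would. One would like to treat it as a pair of pipes for correlated sources too, so that joint source-channel coding (JSCC) could be replaced by separate source-channel coding (SSCC).

In this paper we show that this can fail because of a part of the channel that carries no information. For channels made of one-way links and such a part, we determine exactly when it fails.

### A. Literature Review

Symmetry conditions under which Shannon's bounds coincide are given in [1], [3]. For such channels, Weng, Alajaji and Linder [2] proved that SSCC is optimal in four cases: independent sources, almost lossless transmission, sources without Wyner-Ziv rate loss, and sources that are independent given their common part. General sources were left open.

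Kaspi [4] characterized interactive lossy source coding over noiseless links. When the channel consists of two independent one-way channels, separation holds for all sources [5], [6].

Unlike one-way channels, DM-TWCs of zero capacity can be nontrivial [7]. They are the non-signalling boxes of the theory of Bell nonlocality [8].

### B. Notation and Problem Setup

All alphabets are finite, and information is measured in nats. The terminals are indexed by $j\in\{1,2\}$, and $j'$ is the other index.

We use the model of [2]. Terminal $j$ observes $S_j^K$, where the pairs $(S_{1,k},S_{2,k})$ are i.i.d. It uses the channel $N$ times, each input being a function of $S_j^K$ and its past outputs. It then reconstructs $S_{j'}^K$. The rate is $R=K/N$, and the two reconstructions are assessed by single-letter distortion measures $d_j(s_j,\hat s_j)$. The *JSCC region* at rate $R$ is the convex closure of the set of asymptotically achievable distortion pairs.

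### C. Related Work and Our Approach

Entanglement can reduce communication [9], and sufficiently strong boxes make communication complexity trivial [10]. Conversely, a large quantum advantage in communication yields a Bell violation [11]. Violations of binary correlation Bell inequalities improve the success probability in certain tasks with a fixed message length [12]; further such tasks appear in [13].

Tavakoli, Żukowski and Brukner [14] asked which nonlocal distributions are useful in communication complexity. They found one that is useless in a fixed one-message scenario. To our knowledge, no saving by an unbounded factor was known for arbitrary nonlocal boxes when one party produces the output.

If the two outputs are judged jointly, any nonlocal box helps, since the parties can play a Bell game without communicating (see, e.g., [15]). In our model the outputs are judged separately, so a correlation between them matters only if one is transmitted. This is the main difficulty. Transmitting a box output costs about as much as transmitting the box input, and the input suffices to simulate the box.

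We therefore ask each terminal to report a small fraction of its box outputs, at times that it learns only as the conversation proceeds. A Bell test is applied at each of many time scales. Terminals with boxes pay once for each report, whereas terminals without boxes must pay at every scale.

Summing over dyadic time windows is an idea from data-structure lower bounds [16], and deriving each question from the earlier answers resembles the Fiat-Shamir transform [17]. We also use an interactive data-processing inequality [18] and dense decompositions [19], [20]. Our one-way criterion uses response vectors as in [21]. That boxes above Tsirelson's bound help in one-way communication is essentially the information causality argument [22]. Our contribution there is the converse and the criterion for general boxes.

### D. Summary of Contributions

- **Links in both directions (Theorem 1).** Suppose that Shannon's bounds coincide and both directions have positive capacity. Then adding any nonlocal box makes SSCC suboptimal for some source. For two independent one-way links, SSCC remains optimal exactly when the box is local, and we find the order of the worst-case loss.
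- **Communication complexity (Theorem 2).** Many copies of any nonlocal box reduce the interactive bounded-error complexity of some partial Boolean function by at least a logarithmic factor.
- **A link in one direction (Theorem 3).** We characterize the boxes for which SSCC remains optimal. They include the box with the largest quantum violation of the CHSH inequality (Corollary 1).

Section II contains definitions. Sections III and IV treat the two-way and one-way cases. Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Definitions

**Definition 1.** A *protocol* on $(S_1,S_2)$ is a finite sequence $\Pi=(\Pi_1,\dots,\Pi_n)$ of messages. A message of terminal $j$ is conditionally independent of $S_{j'}$ given $S_j$ and the earlier messages. Each terminal forms its output from its input, $\Pi$ and private randomness. The *costs* are $I_j=I(S_j;\Pi|S_{j'})$, and the *total cost* is $I_1+I_2$.

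Shared randomness is a message of zero cost. A protocol is *one-way* if only terminal 1 speaks. Any protocol with $I_2=0$ can be made one-way, since terminal 1 can then generate all of $\Pi$. We use two standard facts [4], [23].

**(F1)** Independent inputs remain independent given any prefix $\Pi^k$. Their total cost equals $I(S_1;\Pi)+I(S_2;\Pi)=I(S_1,S_2;\Pi)$.

**(F2)** A protocol on $K$ i.i.d. pairs with costs $(I_1,I_2)$ yields a protocol on one pair with costs at most $(I_1/K,I_2/K)$ and the same average distortions.

**Definition 2.** For a DM-TWC $W$ with capacity region $\mathcal C$, the *SSCC region* at rate $R$ is the closure of the set of distortion pairs achieved by protocols with $(RI_1,RI_2)\in\mathcal C$.

The *gain* $\Gamma(W)$ is the supremum of $1$ and all ratios $R/R'$ such that, for some source and distortion measures, the JSCC region at rate $R$ is not contained in the SSCC region at rate $R'$.

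By Kaspi's theorem [4], this definition allows the separate scheme any number of rounds of source coding. SSCC is optimal for all sources, distortion measures and rates exactly when $\Gamma(W)=1$.

### B. Zero-Capacity Channels

A *box* is a DM-TWC $B(y_1,y_2|x_1,x_2)$ in which the law $B_j(y_j|x_j)$ of each output depends only on that terminal's input. It is *local* if it is a mixture of pairs of deterministic maps $x_j\mapsto y_j$.

If $B$ is nonlocal, a separating hyperplane gives a loss function $\ell(x_1,x_2,y_1,y_2)\in[0,1]$ and numbers $\theta,\eta>0$ with the following property. Under independent uniform inputs, every local box has expected loss at least $\theta$, while $B$ has expected loss $\theta-\eta$. We call $\eta$ a *margin* of $B$.

We write $W\times B^m$ for $W$ used in parallel with $m$ independent copies of $B$. We call a DM-TWC *symmetric* if Shannon's two bounds coincide. This includes the symmetric channels of [2].

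**Proposition 1.**

(a) If $W$ is symmetric, then $W\times B^m$ is symmetric and has the same capacity region.

(b) If $W$ consists of independent one-way channels with capacities $C_1,C_2>0$, where $C_j$ is the capacity out of terminal $j$, then
$$\Gamma(W\times B^m)\le 1+\frac{m\ln|\mathcal X_1|}{C_1},$$
where $\mathcal X_1$ is the first input alphabet of $B$. If moreover $B$ is local, then $\Gamma(W\times B^m)=1$.

*Proof.* (a) Mark the variables of $W$ by a bar. Given $X_2$, the box output $Y_2$ is independent of the other inputs and of $\bar Y_2$. Hence
$$I(\bar X_1,X_1;\bar Y_2,Y_2|\bar X_2,X_2)=I(\bar X_1;\bar Y_2|\bar X_2,X_2)\le I(\bar X_1;\bar Y_2|\bar X_2).$$
The same holds in the other direction, so the outer bound does not grow.

(b) We turn a code with $N$ channel uses into a protocol. Each terminal samples and announces the outputs of its outgoing link, which contributes at most $NC_j$ to $I_j$. A local box is simulated by shared randomness.

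For a general box, shared randomness provides a sample from $B_1(\cdot|x)$ for every $x$. Terminal 1 announces its input, which selects its output. Terminal 2 then samples its own output from the conditional law. This adds at most $Nm\ln|\mathcal X_1|$ to $I_1$. Now apply (F2). ∎

## III. Interactive Use of Nonlocal Boxes

In Section III-A, $B$ is a fixed nonlocal box, with $\ell,\theta,\eta$ as above.

### A. A Timed Bell Game

For an integer $L\ge2$, set
$$r=2^L,\qquad M=r^{12},\qquad J=M^4,\qquad w=\Big\lceil\frac{4M}{Lr}\Big\rceil,\qquad p_t=\frac1{Lr-t+1}\quad(1\le t\le r).$$
Asymptotic notation refers to $L\to\infty$.

*Tree.* A node of depth $t\in\{0,\dots,r\}$ is a sequence $h=(\sigma_1,z_1,\dots,\sigma_t,z_t)$, where $\sigma_s\in\mathbb Z_J$ is a *pointer* and $z_s=(z_{1,s},z_{2,s})\in\mathcal Y_1^w\times\mathcal Y_2^w$. Its ancestor of depth $s$ is $h_s$. The nodes of depth $r$ are the leaves. They form a set $\mathcal H$ with $\ln|\mathcal H|=\Theta(M/L)$.

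*Inputs.* The input $F_j$ of terminal $j$ consists of:

- uniform symbols $X_{j,1},\dots,X_{j,M}\in\mathcal X_j$;
- for each $1\le t\le r$, a table $Q_{j,t}:\mathbb Z_J\to\{0,1\}^M$ of Bernoulli$(p_t)$ bits;
- for each non-leaf node $h$, a uniform key $\kappa_j(h)\in\mathbb Z_J$.

All these variables, for both terminals, are independent.

*Answers.* A leaf determines the questions $q_{j,t}=Q_{j,t}(\sigma_t)$. Let $\tau_{j,i}$ be the first $t$ with $q_{j,t}(i)=1$, or $\infty$ if there is none. Suppose that $\tau_{j,i}=t$ and that position $i$ holds the $k$th one of $q_{j,t}$. The answer $Y_{j,i}$ is then the $k$th symbol of $z_{j,t}$, or a fixed symbol if $k>w$. For independent Bernoulli$(p_t)$ bits, the first one occurs at each $t$ with probability $1/(Lr)$.

*Tests.* A *window* $\mathcal I$ is the left half of a dyadic subinterval of $\{1,\dots,r\}$ of length at least two, and $\mathcal I^+$ is the corresponding right half. Put $\mu_{\mathcal I}=|\mathcal I|/(Lr)$. Then
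$$\mu_{\mathcal I}\ge r^{-2},\qquad \sum_{\mathcal I}\mu_{\mathcal I}=\tfrac12. \tag{1}$$
The loss in a window is
$$\Lambda_{\mathcal I}=\frac1{M\mu_{\mathcal I}^2}\sum_{i=1}^M \mathbf 1\{\tau_{1,i},\tau_{2,i}\in\mathcal I\}\,\ell(X_{1,i},X_{2,i},Y_{1,i},Y_{2,i}).$$
A leaf $h$ *wins* if $\sigma_t=\kappa_1(h_{t-1})+\kappa_2(h_{t-1})$ for all $t$, and $\Lambda_{\mathcal I}\le\theta-\eta/2$ for all windows.

**Lemma 1.** By first using $M$ boxes and then exchanging $O(M/L)$ bits, both terminals learn a leaf that wins with probability $1-o(1)$.

*Proof.* Terminal $j$ feeds $X_{j,i}$ into box $i$. In round $t$ the terminals exchange the keys of the current node and compute $\sigma_t$. Terminal $j$ then sends, as $z_{j,t}$, the outputs of the boxes marked by $q_{j,t}$, padded or truncated to length $w$. This takes $O(r(w+\ln J))=O(M/L)$ bits in total.

The tables of round $t$ are independent of $\sigma_t$, the earlier questions and the boxes. Hence the questions are independent of one another and of the boxes. Since $p_t\le2/(Lr)$, Hoeffding's inequality shows that truncation occurs with probability $o(1)$.

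Computed from the true box outputs, $\Lambda_{\mathcal I}$ is an average of $M$ i.i.d. terms in $[0,r^4]$ with mean $\theta-\eta$. It exceeds $\theta-\eta/2$ with probability at most $e^{-\eta^2r^4/2}$, and there are $r-1$ windows. ∎

The next lemma is the core of the paper. It is proved in Appendix A.

**Lemma 2.** Let $L$ be large. Suppose that a protocol on $(F_1,F_2)$ has total cost at most $\eta^2M/10^4$, and that its transcript determines a list of at most $M$ leaves. Then the list contains a winning leaf with probability less than $1/4$.

### B. From Tasks to Sources

A *task* consists of independent inputs $F_1,F_2$ and a loss $d(f_1,f_2,o)\in[0,1]$, where the output $o$ is produced by terminal 2. This loss depends on both inputs, whereas $d_1$ may depend only on $s_1$ and $\hat s_1$. Lemma 3 closes the gap by making terminal 2 authenticate its input.

**Lemma 3.** For every task and all $c,\epsilon>0$, there are sources $S_j=(F_j,A_j)$ and a distortion measure $d_1(s_1,\hat s_1)\in[0,1]$ with the following properties.

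(a) From any task output, terminal 2 can form $\hat S_1$ with $\mathbb Ed_1\le\mathbb Ed+\epsilon$.

(b) A protocol on $(S_1,S_2)$ with total cost $c'\le c$ yields a protocol on $(F_1,F_2)$ with total cost at most $c'+\epsilon$ and $\mathbb Ed\le\mathbb Ed_1+\epsilon$. If the first protocol is one-way, so is the second.

**Lemma 4.** Let $W$ be symmetric with sum capacity $C_\Sigma>0$. Suppose that a task satisfies the following for some $M,\beta,c,\epsilon_0>0$ and some $D$.

(i) For every $\beta'>\beta$, $K$ independent instances can be solved with average loss at most $D+o(1)$ as $K\to\infty$, by using $KM$ copies of $B$ and then at most $K\beta'$ uses of $W$.

(ii) Every protocol with total cost at most $c$ has loss at least $D+\epsilon_0$.

Then
$$\Gamma(W\times B^m)\ge\frac{M/m+c/C_\Sigma}{M/m+\beta}. \tag{2}$$
If $W$ has zero capacity from terminal 2 to terminal 1, then (ii) is needed only for one-way protocols.

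Both lemmas are proved in Appendix B.

### C. Main Results

**Theorem 1 (Separation and Locality).** Let $W$ be a symmetric DM-TWC with positive capacity in each direction and sum capacity $C_\Sigma$. If $B$ is nonlocal with margin $\eta$, then for every $m\ge1$,
$$\Gamma(W\times B^m)\ge1+\frac{\eta^2m}{10^4\,C_\Sigma}.$$
If $W$ consists of two independent one-way channels of positive capacity, then $\Gamma(W\times B^m)=1$ if and only if $B$ is local. For such $W$ and nonlocal $B$, we have $\Gamma(W\times B^m)=\Theta(m)$ as $m\to\infty$.

*Proof.* Consider the task of finding a winning leaf, with loss $1$ on failure and $0$ on success. Run the scheme of Lemma 1 on $K$ instances in parallel, and protect each of its finitely many messages by a channel code. This gives (i) with $D=o(1)$ and $\beta=O(M/L)$.

Announcing the output adds at most $\ln|\mathcal H|$ to the cost of a protocol. So by Lemma 2, every protocol with total cost at most $c=\eta^2M/10^4-\ln|\mathcal H|$ has loss at least $3/4$. This gives (ii). Apply (2) and let $L\to\infty$. The remaining assertions follow from Proposition 1. ∎

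**Theorem 2 (Every Nonlocal Box Saves Communication).** For every nonlocal box $B$ there are partial Boolean functions $f_M$, for infinitely many $M$, with the following properties.

(a) $f_M$ can be computed with error at most $1/3$ on every input of its domain, using $M$ copies of $B$ and $O(M/\log M)$ bits of interactive communication.

(b) Without boxes, the same guarantee requires $\Omega(M)$ bits, even with shared randomness and any number of rounds.

The implied constants depend only on $B$. The proof is in Appendix C. By the simulation in Proposition 1, $M$ boxes can never save more than $O(M)$ bits, and local boxes save nothing.

## IV. A Complete Separation Theorem for One-Way Links

Now let $B$ be any box, and let $W$ be a discrete memoryless channel from terminal 1 to terminal 2 with capacity $C>0$. Here SSCC is Wyner-Ziv coding [24] followed by channel coding.

A *response vector* $\lambda\in\mathcal Y_2^{\mathcal X_2}$ lists an output of terminal 2 for each of its box inputs. Let $x\in\mathcal X_1$, and let $q$ be a distribution on the support of $B_1(\cdot|x)$. Define $\mathcal N(x,q)$ as the set of distributions $\nu$ of $\lambda$ such that, for all $x_2$ and $y_2$,
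$$\nu\{\lambda(x_2)=y_2\}=\sum_{y_1}q(y_1)\,B(y_2|y_1,x,x_2), \tag{3}$$
where $B(y_2|y_1,x,x_2)=B(y_1,y_2|x,x_2)/B_1(y_1|x)$. This set is compact, convex and nonempty.

**Theorem 3 (One-Way Criterion).** For each $m\ge1$, we have $\Gamma(W\times B^m)=1$ if and only if there is a distribution $\nu_0$ on response vectors such that
$$\min_{\nu\in\mathcal N(x,q)}D(\nu\|\nu_0)\le D\big(q\,\|\,B_1(\cdot|x)\big)\qquad\text{for all }x,q. \tag{4}$$

*Proof.* *Sufficiency.* Take a code with $N$ channel uses, number its $n=mN$ boxes in order of use, and fix $S_1^K=s$. Let $y^n$ be the box outputs of terminal 1, let $x_k=x_k(s,y^{k-1})$ be its box inputs, and let $o^N$ be the outputs of $W$. The law $P_n$ of $(y^n,o^N)$ does not depend on terminal 2.

Let $\bar P$ be the capacity-achieving output law of $W$, and put
$$R_k(y^k,\lambda_{k+1}^n,o^N)=\prod_{l\le k}B_1(y_l|x_l)\prod_{l>k}\nu_0(\lambda_l)\prod_{l\le N}\bar P(o_l).$$
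Every row of $W$ has divergence at most $C$ from $\bar P$, so $D(P_n\|R_n)\le NC$.

For $k=n,\dots,1$, we obtain $P_{k-1}$ from $P_k$ as follows. Condition on $(y^{k-1},\lambda_{k+1}^n,o^N)$. This fixes $x_k$ and leaves some conditional law $q$ for $y_k$. Replace $y_k$ by a vector $\lambda_k$ drawn from a minimizer in (4). The chain rule and (4) give
$$D(P_{k-1}\|R_{k-1})\le D(P_k\|R_k).$$
By (3), for fixed $x_2^n$, $y_2^n$ and $o^N$, the quantity
$$\sum_{y^k,\lambda_{k+1}^n}P_k(y^k,\lambda_{k+1}^n,o^N)\prod_{l\le k}B(y_{2,l}|y_l,x_l,x_{2,l})\prod_{l>k}\mathbf 1\{\lambda_l(x_{2,l})=y_{2,l}\} \tag{5}$$
does not depend on $k$.

Take $x_2^n$ to be the inputs that terminal 2 chooses when it observes $(y_2^n,o^N)$. For $k=n$, (5) is the probability of that observation in the code. For $k=0$, it is the probability of the same observation when terminal 2 receives $(\lambda^n,o^N)\sim P_0$ and reads its box outputs from $\lambda^n$.

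Since $R_0$ does not depend on $s$, this one-way protocol has cost at most $NC$. Terminal 1 can separately generate its own observation from $s$. Both distortions are therefore preserved, and (F2) gives $\Gamma=1$.

*Necessity.* For each $(x,q)$, the left side of (4) minus the right side is a closed proper convex function of $\nu_0$. If such functions are never simultaneously nonpositive on a compact convex set, some finite convex combination of them is bounded below there by a positive constant [25, Thm. 21.3].

Suppose that (4) fails for every $\nu_0$. Let $F_1=(X,q)$ be distributed according to the weights of this combination, and put $c_0=\mathbb E\,D(q\|B_1(\cdot|X))$. Taking $\nu_0$ to be the marginal law of $\lambda$, we find $c>c_0$ such that $I(F_1;\lambda)>c$ whenever $P_{\lambda|F_1=f}\in\mathcal N(f)$ for all $f$.

Let $F_2$ be uniform on $\mathcal X_2$ and independent of $F_1$. The output kernels of one-way protocols with cost at most $c$ are the laws of $\lambda(F_2)$ given $(F_1,F_2)$, over all channels $P_{\lambda|F_1}$ with $I(F_1;\lambda)\le c$. They form a compact convex set that excludes the kernel on the right of (3). Hence there is a task in which that kernel has loss $D$, while all these protocols have loss at least $D+2\epsilon_0$ for some $\epsilon_0>0$.

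Fix $c_0<c_1<c$. For a group of $n$ instances, use $M=\lceil e^{nc_1}\rceil$ rows of $n$ boxes. In every row, feed each instance's pair $(X,F_2)$ into its box. By the method of types, with probability tending to one there is a row in which the outputs of terminal 1 and $F_1^n$ have joint type close to $P_{F_1}q$. Terminal 1 sends the index of this row, and terminal 2 outputs its own symbols in that row.

Given all inputs and the outputs of terminal 1, those symbols have laws $B(\cdot|y_1,X,F_2)$. Also, $F_2^n$ is independent of everything terminal 1 observes. So for a large fixed $n$ the loss is at most $D+\epsilon_0$, and $\beta=(\ln M)/(nC)<c/C$. Lemma 4 gives $\Gamma>1$. ∎

The isotropic CHSH box with parameter $\alpha\in[0,1]$ is
$$B_\alpha(y_1,y_2|x_1,x_2)=\tfrac14\big(1+\alpha\,y_1y_2(-1)^{x_1x_2}\big),\qquad x_j\in\{0,1\},\ y_j\in\{\pm1\}.$$
It is local exactly when $\alpha\le1/2$. It has a quantum realization exactly when $\alpha\le1/\sqrt2$, which is Tsirelson's bound [8].

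**Corollary 1.** For a one-way channel $W$ of positive capacity and any $m\ge1$, we have $\Gamma(W\times B_\alpha^m)=1$ if and only if $\alpha\le1/\sqrt2$.

*Proof.* A sign with mean $t$ has divergence
$$\varphi(t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}$$
from the uniform law. If $q$ has mean $t$, then (3) requires $\lambda(0)$ and $\lambda(1)$ to have means $\alpha t$ and $(-1)^x\alpha t$. Take $\nu_0$ uniform and $\nu$ a product law. Then $D(\nu\|\nu_0)=2\varphi(\alpha t)\le2\alpha^2\varphi(t)$, so (4) holds when $2\alpha^2\le1$.

Conversely, let $F$ be uniform over the four pairs $(x,\pm t)$. The signs of the two prescribed means are independent and uniform. So for every $\nu_0$, the average of the left side of (4) is at least $I(F;\lambda)\ge2\varphi(\alpha t)$. If $2\alpha^2>1$, this exceeds $\varphi(t)$ for small $t>0$. ∎

## V. Examples and Discussion

**Example 1 (Binary Additive Noise with a CHSH Box).** Let $W$ be the binary additive-noise DM-TWC of [2, Example 5], with independent noises and crossover probabilities below $1/2$. Once each terminal subtracts its own input, $W$ is a pair of independent binary symmetric channels. By Theorem 1, SSCC is optimal on $W\times B_\alpha$ for all sources exactly when $\alpha\le1/2$.

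The two marginal channels of $W\times B_\alpha$ do not depend on $\alpha$. Hence no condition on the marginal channels alone can characterize when SSCC is optimal.

**Example 2 (A Weak Reverse Link).** Delete the link from terminal 2 to terminal 1 in Example 1. By Corollary 1, the threshold moves from $1/2$ to $1/\sqrt2$.

For $1/2<\alpha\le1/\sqrt2$, no number of boxes then improves any distortion region. Restoring a reverse link of arbitrarily small positive capacity makes the gain grow linearly in $m$.

Our lower bounds are worst-case statements. The sources have very large alphabets, the distortion measures are constructed for the purpose, and the number of rounds grows with $M$. We do not know how the threshold in Example 2 behaves for a fixed number of rounds greater than one. We also do not know whether the logarithmic factor in Theorem 2 is optimal for weak boxes, or whether total functions suffice.

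## VI. Conclusions

A part of a two-way channel that carries no information can make separation lose an arbitrarily large factor. Next to independent links in both directions, such a part is harmless exactly when it is Bell-local. Next to a single link, it is harmless exactly when (4) holds. It remains open how large these effects can be for standard distortion measures such as the Hamming distance.

## Appendix

### A. Proof of Lemma 2

Suppose that a protocol $\Pi=(\Pi_1,\dots,\Pi_n)$ with total cost $c\le\eta^2M/10^4$ lists a winning leaf with probability at least $1/4$. The protocol need not explore the tree in order. Claims 1-3 show that it nevertheless commits to its answers before learning the next questions. Claims 4 and 5 then show that it fails in some window.

Write $U_j$ for $F_j$ without its keys, and put $U=(U_1,U_2)$ and $F=(F_1,F_2)$. For a non-leaf node $h$, define
$$\Delta_j(h,k)=\ln J-H\big(\kappa_j(h)\,\big|\,U_j,\Pi^k=\pi^k\big),$$
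evaluated at the observed prefix $\pi^k$. By concavity of conditional entropy, this is a nonnegative submartingale in $k$ that starts at zero. By (F1), it changes only when terminal $j$ speaks. The keys are independent and uniform given $U_j$, so
$$\sum_{j,h}\mathbb E\Delta_j(h,n)\le I(F_1;\Pi)+I(F_2;\Pi)=c. \tag{6}$$

Put $\delta=1/(16M)$. A non-leaf node $h$ is *flagged* at time $k$ if $\max_j\Delta_j(h,k)>\delta$. It *opens* at the first time $T(h)$ at which it or one of its descendants is flagged. If it never opens, put $T(h)=n$.

By Doob's maximal inequality and (6), the expected number of nodes that are ever flagged is at most $c/\delta\le16M^2$. The same bound therefore holds for the expected number of opened nodes of any fixed depth.

Call $\kappa_j(h)$ *heavy* if its value has conditional probability greater than $8/J$ given $(U_j,\Pi^{T(h)})$. The two keys are conditionally independent, so for every $\sigma$,
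$$\mathbb P\big(\kappa_1(h)+\kappa_2(h)=\sigma,\ \text{not both heavy}\ \big|\ U,\Pi^{T(h)}\big)\le16/J. \tag{7}$$

Let $\mathcal E$ be the event that no node has two heavy keys, the list contains a winning leaf, and the parent of the first such leaf $h^*$ opens.

**Claim 1.** $\mathbb P(\mathcal E)\ge1/8$.

*Proof.* The function $u\ln u-u+1$ is nonnegative, and it is at least $u$ for $u>8$. Apply this with $u$ equal to $J$ times the conditional probability of a key value. It follows that, given $\Pi^{T(h)}$, the key $\kappa_j(h)$ is heavy with probability at most $\Delta_j(h,T(h))$.

Only one terminal speaks at a time, so at least one of these two numbers is at most $\delta$. By conditional independence, optional stopping and (6), the probability that some node has two heavy keys is at most
$$\sum_h\mathbb E\big[\Delta_1(h,T(h))\,\Delta_2(h,T(h))\big]\le\delta c\le1/16.$$

If the parent $h$ of a listed leaf never opens, then $\Pi^{T(h)}=\Pi$. By (7), the probability that some such leaf wins while no node has two heavy keys is at most $16M/J=o(1)$. ∎

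From now on, a prime denotes conditioning on $\mathcal E$, so $\mathbb P'\le8\,\mathbb P$. All pointers, questions and answers refer to $h^*$. Define
$$V_t=\big(h_t^*,\Pi^{T(h_t^*)}\big)\quad(t<r),\qquad V_r=(h^*,\Pi).$$
Opening times are stopping times and do not decrease along a path. Hence $V_t$ is a function of $V_{t+1}$.

Fix a depth $t<r$, and consider the pairs $v=(h,\pi)$ such that $h$ has depth $t$ and opens at the end of the prefix $\pi$. Let $\omega(v)$ be the unconditioned probability that the transcript begins with $\pi$. The bound on the number of opened nodes says that
$$\sum_v\omega(v)\le16M^2. \tag{8}$$

**Claim 2.** For $t<r$, we have $I'(F_1;F_2|V_t)\le\ln(128M^2)$. Moreover,
$$\mathbb E'D(P'_{F|V_r}\|P_F)\le\gamma M,\qquad \gamma:=\frac{8(c+1)+\ln(8M)}M\le\frac{8\eta^2}{10^4}+o(1). \tag{9}$$

*Proof.* By (F1), $P'(f_1,f_2,v)\le8\,\omega(v)P(f_1|\pi)P(f_2|\pi)$. Mutual information is at most the divergence from any product law. Hence, by Jensen's inequality and (8),
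$$I'(F_1;F_2|V_t)\le\mathbb E'\ln\frac{8\,\omega(V_t)}{P'(V_t)}\le\ln(128M^2).$$

Next put $\imath=\ln\big(P(F|\Pi)/P(F)\big)$. Its mean is $c$, and its negative part has mean at most $1$. So $\mathbb E'\imath\le8(c+1)$. The divergence in (9) is at most
$$\mathbb E'\imath+\mathbb E'\ln\frac{8P(\Pi)}{P'(V_r)}.$$
Each transcript lists at most $M$ leaves, so Jensen's inequality bounds the last term by $\ln(8M)$. ∎

Let $\Omega_t$ consist of $V_t$, all symbols $X_{j,i}$, and all tables $Q_{j,s}$ with $s\le t$. It is a function of $\Omega_{t+1}$, and it determines the questions up to round $t$.

**Claim 3.** For $t<r$ and $j=1,2$,
$$\frac1M\sum_i\mathbb E'\big|\mathbb P'(q_{j,t+1}(i)=1\,|\,\Omega_t)-p_{t+1}\big|=O(M^{-1/3}).$$

*Proof.* Let $\phi_i(\Omega_t)\in\{\pm1\}$ be the sign of the $i$th difference, and set
$$\psi(\sigma)=\frac1M\sum_i\phi_i\cdot\big(Q_{j,t+1}(\sigma)(i)-p_{t+1}\big)\le1.$$
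The quantity to be bounded is $\mathbb E'\psi(\sigma_{t+1})$. Let $G$ be the number of $\sigma$ with $\psi(\sigma)>M^{-1/3}$. It is a function of $(V_t,U)$.

If $Q_{j,t+1}$ had its prior law given $\Omega_t$, then $G$ would be binomial with $J$ trials and success probability at most $e^{-2M^{1/3}}$. By (9), convexity and the chain rule, the actual conditional law has mean divergence at most $\gamma M$ from the prior. The inequality $\mathbb E_PG\le D(P\|Q)+\ln\mathbb E_Qe^G$ gives
$$\mathbb E'G\le\gamma M+2Je^{-2M^{1/3}}\le M.$$

By (7),
$$\mathbb P'\big(V_t=v,\,U=u,\,\psi(\sigma_{t+1})>M^{-1/3}\big)\le\min\Big\{P'(v,u),\ 128\,\omega(v)P(u|\pi)\frac{G(v,u)}J\Big\}.$$
Bound the minimum by the geometric mean and sum over $(v,u)$. The Cauchy-Schwarz inequality and (8) give
$$\mathbb P'\big(\psi(\sigma_{t+1})>M^{-1/3}\big)\le\sqrt{128\cdot16M^2\cdot M/J}=O(M^{-1/2}).$$
The claim follows. ∎

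We now pass to a single coordinate. Put $\xi_{j,i}^t=(X_{j,i},q_{j,1}(i),\dots,q_{j,t}(i))$. Let $i$ be uniform on $\{1,\dots,M\}$ and independent of everything else, and define
$$Z_t=\big(i,\ V_t,\ (\xi_{1,k}^t,\xi_{2,k}^t)_{k<i}\big).$$
We drop the index $i$ below. The variable $Z_t$ is a function of $Z_r$, and also of $(i,\Omega_t)$. On $\{\tau_j\le t\}$, the answer $Y_j$ is a function of $(Z_t,\xi_j^t)$.

Let $P_j^*$ be the law under which $X_j$ is uniform and $\tau_j$ is independent of it, with mass $1/(Lr)$ at each of $1,\dots,r$. Given $V_t$, the variables $\xi_{j,k}^t$ are functions of $F_j$. For each fixed leaf, they are i.i.d. in $k$ under $P_F$. So Claim 2 and the chain rule give
$$I'(\xi_1^t;\xi_2^t|Z_t)\le\frac{\ln(128M^2)}M\quad(t<r), \tag{10}$$
$$\mathbb E'D(P'_{X_j\tau_j|Z_t}\|P_j^*)\le\gamma\quad(t\le r). \tag{11}$$
In (11), the case $t<r$ follows from the case $t=r$ by convexity.

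For a window $\mathcal I$ with last element $t$, put
$$a_j(x)=\mathbb P'(X_j=x,\tau_j\in\mathcal I\,|\,Z_t),\qquad e_j(\mathcal I)=\mathbb E'\sum_x\Big|a_j(x)-\frac{\mu_{\mathcal I}}{|\mathcal X_j|}\Big|.$$

**Claim 4.** Uniformly over windows,
$$\mathbb E'\Lambda_{\mathcal I}\ge\theta-\frac{e_1(\mathcal I)+e_2(\mathcal I)}{\mu_{\mathcal I}}-o(1).$$

*Proof.* Replace the law of $(\xi_1^t,\xi_2^t)$ given $Z_t$ by the product of its marginals. By (1), (10) and Pinsker's inequality, this changes $\mathbb E'\Lambda_{\mathcal I}$ by $O\big(r^4\sqrt{\ln M/M}\big)=o(1)$. The new value is
$$\mathbb E'\frac1{|\mathcal X_1||\mathcal X_2|}\sum_{x_1,x_2}u_1(x_1)u_2(x_2)\,\bar\ell(x_1,x_2),\qquad u_j=\frac{|\mathcal X_j|\,a_j}{\mu_{\mathcal I}}.$$
Here $\bar\ell$ is the mean loss when the two answers are drawn independently, each from its law given $Z_t$, $X_j=x_j$ and $\tau_j\in\mathcal I$. That law is chosen arbitrarily if $a_j(x_j)=0$.

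For fixed $Z_t$ these laws form a local box, so the average of $\bar\ell$ is at least $\theta$. Finally, $u_1u_2\bar\ell\ge\bar\ell-|1-u_1|-|1-u_2|$. ∎

**Claim 5.** $\sum_{\mathcal I}e_j(\mathcal I)\le2\sqrt{2\gamma}+o(1)$.

*Proof.* Define $a_j^+$ like $a_j$, with $\mathcal I^+$ in place of $\mathcal I$ and the same $Z_t$.

Apply Claim 3 to each round after $t$. Given $(i,\Omega_t)$, the bits $q_{j,t+1}(i),\dots,q_{j,r}(i)$ are then within mean total variation $O(rM^{-1/3})=O(r^{-3})$ of independent Bernoulli$(p_s)$ bits. Taking $t=0$ gives $L\,\mathbb P'(\tau_j<\infty)\le1+o(1)$. For the last element $t$ of $\mathcal I$, we get
$$a_j^+(x)=\frac{\mu_{\mathcal I}}{1-t/(Lr)}\,\mathbb P'(X_j=x,\tau_j>t\,|\,Z_t)$$
up to a mean error $o(\mu_{\mathcal I})$. Since $1-t/(Lr)\ge1/2$, Pinsker's inequality and (11) give
$$\mathbb E'\sum_x\Big|a_j^+(x)-\frac{\mu_{\mathcal I}}{|\mathcal X_j|}\Big|\le\mu_{\mathcal I}\big(2\sqrt{2\gamma}+o(1)\big). \tag{12}$$

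Next let $\nu$ be the law of $(X_j,\tau_j)$ given $Z_r$. Under $P_j^*$, the two halves of each dyadic interval are equally likely. The chain rule along the binary digits of $\tau_j-1$ and Pinsker's inequality give
$$D(\nu\|P_j^*)\ge\sum_{x,\mathcal I}\frac{\big(\nu(x,\mathcal I)-\nu(x,\mathcal I^+)\big)^2}{2\,\nu(x,\mathcal I\cup\mathcal I^+)}.$$
Each finite time lies in exactly $L$ of the intervals $\mathcal I\cup\mathcal I^+$. By Jensen's inequality, the Cauchy-Schwarz inequality and (11),
$$\sum_{\mathcal I}\mathbb E'\sum_x|a_j(x)-a_j^+(x)|\le\mathbb E'\sum_{x,\mathcal I}\big|\nu(x,\mathcal I)-\nu(x,\mathcal I^+)\big|\le\sqrt{2\gamma L\,\mathbb P'(\tau_j<\infty)}.$$
The right side is at most $\sqrt{2\gamma}+o(1)$. Add (12), summed over windows using (1). ∎

To finish, average Claim 4 with the weights $2\mu_{\mathcal I}$, which sum to one. Claim 5 and (9) give
$$\sum_{\mathcal I}2\mu_{\mathcal I}\,\mathbb E'\Lambda_{\mathcal I}\ge\theta-8\sqrt{2\gamma}-o(1)\ge\theta-0.32\,\eta-o(1).$$
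On $\mathcal E$, however, every $\Lambda_{\mathcal I}$ is at most $\theta-\eta/2$. This is a contradiction for large $L$. ∎

### B. Proofs of Lemmas 3 and 4

We use the following result of Hadar, Liu, Polyanskiy and Shayevitz [18, eqs. (10) and (19)]. Let $A,A'$ be uniform on $\{\pm1\}^n$, with i.i.d. coordinate pairs of correlation $\rho$. For any protocol on $(A,A')$,
$$D(P_{A'\Pi}\|P^0_{A'\Pi})\le\rho^2I(A,A';\Pi),\qquad I(A;A')-I(A;A'|\Pi)\le\rho^2I(A,A';\Pi).$$
Here $P^0$ is the law when the same protocol runs on independent uniform inputs. Since $I(A,A';\Pi)$ equals the total cost plus $I(A;A')-I(A;A'|\Pi)$, it follows that
$$D(P_{A'\Pi}\|P^0_{A'\Pi})\le\frac{\rho^2}{1-\rho^2}\,(I_1+I_2). \tag{13}$$

*Proof of Lemma 3.* Let $A_1$ consist of independent uniform vectors $A_1(f)\in\{\pm1\}^n$, one for each value $f$ of $F_2$, all independent of $(F_1,F_2)$. Obtain $A_2$ from $A_1(F_2)$ by flipping each sign independently with probability $(1-\rho)/2$.

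A reconstruction is a triple $\hat s_1=(f,a,o)$. It is *accepted* if $\langle a,A_1(f)\rangle\ge\rho n/2$. Put $d_1=d(F_1,f,o)$ if it is accepted, and $d_1=1$ otherwise.

(a) The triple $(F_2,A_2,o)$ is rejected with probability at most $e^{-\rho^2n/8}$.

(b) Call a reconstruction *forged* if it is accepted and $f\ne F_2$. Under the law $P_{S_2\hat S_1}P_{S_1|S_2}$, forging has probability at most $e^{-\rho^2n/8}$. The true law has divergence $I(S_1;\hat S_1|S_2)\le c$ from that law. So the true probability of forging is at most $8(c+1)/(\rho^2n)$. Without forging, $d(F_1,F_2,o)\le d_1$.

Now let the terminals generate $A_1$ and $A_2$ privately and independently, and run the same protocol. This is a protocol on $(F_1,F_2)$ with the same speakers.

To compare the two runs, condition on $\Theta=(F_1,F_2,(A_1(f))_{f\ne F_2})$. In the original run this leaves a protocol on $(A_1(F_2),A_2)$. Its average total cost is at most $c$, because $\Theta$ is a function of the inputs. By (13) and Pinsker's inequality, the laws of $(F_1,F_2,\Pi,\hat S_1)$ in the two runs are within total variation $\sqrt{c\rho^2/(1-\rho^2)}$.

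In the original run, $F_j$ is independent of $S_{j'}$, so $I(F_j;\Pi|F_{j'})\le I(S_j;\Pi|S_{j'})$. The entropy $H(F_j|F_{j'},\Pi)$ is continuous in total variation, with a modulus that depends only on the alphabet of $F_j$. Choosing first $\rho$ small and then $n$ large proves both parts. ∎

*Proof of Lemma 4.* Fix $0<\epsilon<\epsilon_0/4$, and take $(S_1,S_2,d_1)$ from Lemma 3. Let the rate pair $(C_1^*,C_2^*)$ attain the sum capacity. Add independent source components $E_j$ with $H(E_j)=C_j^*M/m$. For a large constant $\zeta$, use the distortion measures
$$d_1+\zeta\,\mathbf 1\{\hat E_1\ne E_1\}\qquad\text{and}\qquad\zeta\,\mathbf 1\{\hat E_2\ne E_2\}.$$

A joint scheme first spends slightly more than $KM/m$ channel uses operating the boxes, while $W$ carries $E_1^K$ and $E_2^K$. It then completes the task as in (i). By Lemma 3(a), the pair $(D+2\epsilon,\epsilon)$ is achievable at rate $R=1/(M/m+\beta+\epsilon)$.

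Suppose that this pair lies in the SSCC region at rate $R'$. By Proposition 1(a), some protocol has distortions at most $(D+3\epsilon,2\epsilon)$ and total cost at most $C_\Sigma/R'$. That cost equals
$$\sum_jI(E_j;\Pi|S_{j'},E_{j'})+\sum_jI(S_j;\Pi|S_{j'},E_1,E_2).$$
For large $\zeta$, Fano's inequality makes the first sum at least $C_\Sigma M/m-\epsilon$.

The second sum is the total cost of a protocol on $(S_1,S_2)$ with shared randomness $(E_1,E_2)$. It exceeds $c-\epsilon$, since otherwise Lemma 3(b) would contradict (ii). If $W$ has no reverse capacity, then $I_2=0$ and this protocol can be taken one-way.

Thus $1/R'\ge M/m+(c-2\epsilon)/C_\Sigma$. Letting $\epsilon\to0$ gives (2). ∎

### C. Proof of Theorem 2

Put $b=\lceil5\log_2|\mathcal H|\rceil=\Theta(M/L)$. Terminal $j$ receives $F_j$ and a label table $g_j:\mathcal H\to\{0,1\}^b$. For $y\in\{0,1\}$, define $f_M=y$ when both of the following hold:

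1. On $(F_1,F_2)$, the scheme of Lemma 1 wins with probability at least $2/3$.
2. $\langle g_1(h),g_2(h)\rangle=y\pmod2$ for every winning leaf $h$.

Otherwise $f_M$ is undefined. For part (a), run the scheme of Lemma 1 and send the label of the resulting leaf. Since $L=\Theta(\log M)$, this takes $O(M/\log M)$ bits.

For part (b), let $\mathbb P$ be the law under which $F$ has its usual distribution and all labels are independent and uniform. Let $\mathbb P_y$ keep the law of $F$ and, given $F$, condition the labels on property 2. By Lemma 1 and Markov's inequality, $f_M=y$ with probability $1-o(1)$ under $\mathbb P_y$.

Suppose that $f_M$ has a protocol using $n\le\eta^2M/10^6$ bits, including the announced output. Fixing its randomness gives a deterministic protocol whose transcript laws under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance at least $1/3-o(1)$.

*Decomposition.* Under $\mathbb P$ and given $(F,\Pi)$, the tables $g_1,g_2$ are independent. Each is uniform on a set determined by $(F_j,\Pi)$. We partition this set as in [19], [20].

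Choose a maximal set $\mathcal S$ of leaves on which some value of $g_j$ occurs in at least a fraction $2^{-0.9b|\mathcal S|}$ of the remaining tables. The empty set always qualifies. Remove the tables with this value as one part, call $\mathcal S$ its *frozen set*, and repeat. Two properties follow.

- By maximality, within a part, every value of $g_j$ on $k\ge1$ unfrozen leaves has probability less than $2^{-0.9bk}$.
- When a part with $k$ frozen leaves is about to be removed, the remaining tables have prior probability at most $2^{-0.1bk}$.

Put $k_0=\lceil10n/b\rceil+10$. By the second property and a union bound over transcripts, $g_j$ lies in a part with more than $k_0$ frozen leaves with probability at most $2^{n-0.1bk_0}\le2^{-b}$.

Let each terminal announce its frozen set if that set has at most $k_0$ elements. Regard the labels as private randomness. This gives a protocol on $(F_1,F_2)$ that uses $5n+o(M)$ bits and lists at most $2k_0\le M$ leaves. By Lemma 2, with $\mathbb P$-probability at least $3/4-o(1)$, no frozen leaf wins.

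*Comparison of the laws.* A *cell* is a value of $F$, $\Pi$ and the two parts. Consider a cell in which no frozen leaf wins, and let $s$ be the number of winning leaves.

Independent $d$-bit strings with point probabilities at most $2^{-e}$ have an inner product of bias at most $2^{d/2-e}$ [26]. So within the cell, the parity of the inner products on any $k\ge1$ winning leaves has bias at most $2^{-0.4bk}$. By Fourier inversion, property 2 has conditional probability $2^{-s}(1+\varepsilon)$, where
$$|\varepsilon|\le(1+2^{-0.4b})^{|\mathcal H|}-1=o(1).$$
The same estimate holds given $F$ alone. By Bayes' rule, $\mathbb P_y(\text{cell})=(1+o(1))\,\mathbb P(\text{cell})$ for both values of $y$, uniformly over these cells.

These cells have total $\mathbb P$-probability at least $3/4-o(1)$. The two transcript laws are therefore within total variation $1/4+o(1)$, a contradiction. ∎
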